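# A short proof of global and superlinear convergence of the modified scaling BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Sugasawa and Yabe for the modified scaling BFGS method with Wolfe line search. Global convergence, in the sense $\liminf\|g_k\|=0$, holds if the level set is bounded, the gradient is Lipschitz continuous on it, and the modified secant pairs satisfy two uniform bounds. For superlinear convergence, the iterates are assumed to converge to a minimizer at which the Hessian is positive definite and Lipschitz continuous, and the scaling and shift parameters to approach 1 and 0 with square-summable errors. The Armijo parameter must be less than $1/2$, and the unit step must be taken whenever it is acceptable. The usual proofs first establish linear convergence. We replace that whole stage by the inequality $1\le e^{-t}+t$.

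*AMS 2010 Mathematics Subject Classification.* 65K05, 90C30, 90C53.

*Key words and phrases.* Nonconvex optimization, BFGS method, Zoutendijk condition, global convergence, superlinear convergence.

## §1. Introduction

We consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

for a continuously differentiable function $f:R^n\to R$. We write $g$ for its gradient and $G$ for its Hessian, where the latter exists. A quasi-Newton method for (1.1) moves from $x_k$ along $d_k=-B_k^{-1}g_k$, where $g_k=g(x_k)$. It then revises the matrix $B_k$ by using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In the BFGS method the new matrix satisfies $B_{k+1}s_k=y_k$.

Several variants change the right-hand side of this equation. Li and Fukushima [7] used $y_k+\phi_ks_k$ to obtain global convergence for nonconvex functions, and Cheng and Li [3] used $\gamma_ky_k$ to improve the conditioning. Sugasawa and Yabe [11] combined the two in the *modified scaling BFGS (msBFGS) method*. Their main results are its global convergence [11, Theorem 3.3] and its superlinear convergence [11, Theorem 3.8].

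Their analysis follows a pattern that goes back to Powell [9], in the form given to it by Byrd and Nocedal [2] with the function

$$\Psi(B)=\mathrm{Tr}(B)-\ln\det B .$$

It has four stages.

1. A first estimate of $\Psi$ shows that a fixed fraction of the search directions are good.
2. This yields R-linear convergence, and hence $\sum\|x_k-x^*\|<\infty$.
3. With this sum, a second estimate of $\Psi$ yields the Dennis–Moré condition.
4. The theorem of Dennis and Moré [4] gives the superlinear rate.

More recently, Rodomanov [10] and Jin, Jiang and Mokhtari [6] obtained explicit rates for the standard BFGS method on strongly convex functions. They replace the counting in the first stage by averaging, but they too prove linear convergence before superlinear convergence. An [1] showed, for a BFGS method combined with difference-of-convex steps, that the secant errors need only be square summable. There the summability again comes from a linear rate, which the additional steps supply.

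In this paper, we show that the first two stages are not needed for superlinear convergence. One update changes $\Psi$ by $E_k-D_k$, where $E_k\ge0$ measures the error of the secant pair and $D_k\ge 0$ measures the error of $B_k$ along the step. The line search makes $\|g_k\|^2e^{-D_k}$ summable. Near the solution, $E_k$ is $O(\|g_k\|^2)$ up to a summable term. Now

$$\|g_k\|^2\le\|g_k\|^2e^{-D_k}+\|g_k\|^2D_k. \tag{1.2}$$

The first term on the right is summable, and the second is absorbed by the decrease $D_k$ of $\Psi$ itself. A single summation therefore gives $\sum D_k<\infty$, with no rate of convergence known beforehand. The rest is Taylor's formula.

The use of (1.2) is the contribution of this paper, and we have not found it in earlier work. The other ingredients are known, although we prove all of them. The formula for the change of $\Psi$ is from [2], and we use it in the symmetric form of [10, Lemma 2.1]. The bound of the search angle by $D_k$ also appears in [10]. The line search estimate is Zoutendijk's [8, Theorem 3.2]. Our global convergence proof is a condensed form of the argument in [8, Theorem 6.5]; see also Ding et al. [5]. A quadratic bound for $E_k$ is used in [1], and the final Taylor argument is essentially that of [4].

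Section 2 recalls the method. Section 3 proves the two main theorems, the second under weaker conditions on $\gamma_k$ and $\phi_k$ than in [11]. Section 4 deduces the results of [11] for its concrete parameter choices.

## §2. Modified scaling BFGS method

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $f_k=f(x_k)$. The method of [11] can be stated as follows.

**[Algorithm of the msBFGS method]**

**Step 0.** Take $x_0\in R^n$, a symmetric positive definite matrix $B_0$, and constants $0<\sigma_1<\sigma_2<1$ and $C>0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise set $d_k=-B_k^{-1}g_k$.

**Step 2.** Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f_k+\sigma_1\alpha_kg_k^Td_k, \tag{2.1}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma_2g_k^Td_k. \tag{2.2}$$

**Step 3.** Select $\gamma_k>0$ and $\phi_k\in[0,C]$. Put $\hat y_k=y_k+\phi_ks_k$ and $z_k=\gamma_k\hat y_k$.

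**Step 4.** Set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}, \tag{2.3}$$

increase $k$ by one and return to Step 1.

We consider only infinite sequences, so $g_k\ne0$ for all $k$.

If $B_k$ is positive definite, then $g_k^Td_k<0$. Hence (2.2) gives $y_k^Ts_k>0$, and so $z_k^Ts_k>0$. It is well known that $B_{k+1}$ is then positive definite and

$$\det B_{k+1}=\frac{z_k^Ts_k}{s_k^TB_ks_k}\det B_k. \tag{2.4}$$

To see this, let $V$ be a nonsingular matrix whose first column is $s_k$ and whose other columns are orthogonal to $z_k$. By (2.3), $V^TB_{k+1}V=\mathrm{diag}(z_k^Ts_k,\,S)$, where $S$ is the Schur complement of the entry $s_k^TB_ks_k$ in $V^TB_kV$. The matrix $S$ is positive definite and $\det(V^TB_kV)=s_k^TB_ks_k\det S$, which gives both claims.

For the superlinear rate we use the customary rule

**(U)** $\alpha_k=1$ is chosen whenever it satisfies (2.1) and (2.2).

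This rule is not written in the algorithm of [11], but the proof there relies on it. Remark 3.5 shows that some such rule is necessary.

## §3. Convergence analysis

The following assumption is in force in both parts of the analysis.

**Assumption A**

(1) The set $\Omega=\{x\in R^n\mid f(x)\le f(x_0)\}$ is bounded.

(2) There is $L_g>0$ with $\|g(x)-g(y)\|\le L_g\|x-y\|$ for all $x,y\in\Omega$.

If $B$ is positive definite with eigenvalues $\mu_1,\dots,\mu_n$, then

$$\Psi(B)=\sum_{i=1}^n(\mu_i-\ln\mu_i)\ge n. \tag{3.1}$$

For vectors with $u^Tv>0$, define

$$D(u,v)=a-1+\ln b,\qquad\text{where}\quad a=\frac{\|u\|^2}{u^Tv},\quad b=\frac{\|v\|^2}{u^Tv}.$$

The Cauchy–Schwarz inequality gives $ab\ge1$. Applying $\ln t\le t-1$ once to $a$ and once to $b$, we get

$$0\le\ln(ab)\le D(u,v)\le a+b-2=\frac{\|u-v\|^2}{u^Tv}. \tag{3.2}$$

We put

$$E_k=D(z_k,s_k),\qquad D_k=D(B_ks_k,s_k)=D(-g_k,d_k).$$

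The last equality holds because $(B_ks_k,s_k)=\alpha_k(-g_k,d_k)$. We write $a_k$ and $b_k$ for the numbers $a$ and $b$ that belong to $D_k$.

**Lemma 3.1.** *Under Assumption A,*

$$\Psi(B_{k+1})=\Psi(B_k)+E_k-D_k\quad\text{for all }k, \tag{3.3}$$

$$\sum_{k=0}^\infty\|g_k\|^2e^{-D_k}<\infty. \tag{3.4}$$

*Proof.* The trace of (2.3), together with (2.4), gives

$$\Psi(B_{k+1})-\Psi(B_k)=\frac{\|z_k\|^2}{z_k^Ts_k}-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\ln\frac{s_k^TB_ks_k}{z_k^Ts_k}=E_k-D_k.$$

By (2.1) all iterates lie in $\Omega$, so (2.2) yields

$$(1-\sigma_2)(-g_k^Td_k)\le y_k^Td_k\le L_g\alpha_k\|d_k\|^2.$$

We insert this lower bound for $\alpha_k$ into (2.1). With $c=\sigma_1(1-\sigma_2)/L_g$, it follows from (3.2) that

$$f_k-f_{k+1}\ge c\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}=c\,\frac{\|g_k\|^2}{a_kb_k}\ge c\,\|g_k\|^2e^{-D_k}.$$

Since $f$ is bounded below on $\Omega$, summation gives (3.4). □

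The proof uses no property of $z_k$ other than $z_k^Ts_k>0$.

### 3.1. Global convergence

The next theorem is [11, Theorem 3.3]. Its hypothesis (3.5) is the pair of conditions (3.7) and (3.8) of [11], written in terms of $\hat y_k$.

**Theorem 3.2.** *Let Assumption A hold, and let $m,M>0$ be constants such that*

$$\gamma_k\frac{\hat y_k^Ts_k}{\|s_k\|^2}\ge m\quad\text{and}\quad\gamma_k\frac{\|\hat y_k\|^2}{\hat y_k^Ts_k}\le M \tag{3.5}$$

*for all $k$. Then the msBFGS method satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (3.5), $E_k\le M-1-\ln m$. If $\liminf\|g_k\|>0$, then (3.4) forces $D_k\to\infty$. Then (3.3) gives $\Psi(B_k)\to-\infty$, contrary to (3.1). □

### 3.2. Superlinear convergence

For the local analysis we need two more assumptions.

**Assumption B**

(1) $f$ is twice continuously differentiable on an open convex neighborhood $U$ of a point $x^*$ with $g(x^*)=0$ and $G(x^*)$ positive definite.

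(2) There is $L_G>0$ with $\|G(x)-G(x^*)\|\le L_G\|x-x^*\|$ for all $x\in U$.

(3) $x_k\to x^*$.

**Assumption C′**

There are a constant $\kappa\ge0$ and numbers $\epsilon_k\ge0$ with $\sum\epsilon_k^2<\infty$ such that

$$|\gamma_k-1|+\phi_k\le\kappa\|g_k\|+\epsilon_k\quad\text{for all }k.$$

Assumption B consists of items (1)–(3) of Assumption B in [11]. The fourth item there, a two-sided bound on $\gamma_k$, is not needed. Assumption C of [11] requires $\sum|\gamma_k-1|<\infty$ and $\sum\phi_k<\infty$. It implies Assumption C′ with $\kappa=0$ and $\epsilon_k=|\gamma_k-1|+\phi_k$.

We first normalize the problem in the usual way. Let $W=G(x^*)^{1/2}$, take $W(x-x^*)$ as the new variable, and subtract $f(x^*)$ from $f$. This multiplies $s_k$ and $d_k$ by $W$, multiplies $g_k$, $y_k$ and $z_k$ by $W^{-1}$, and turns $B_k$ into $W^{-1}B_kW^{-1}$. Steps 1, 2 and 4 keep their form, and Assumptions A, B and C′ hold with new constants. The formula in Step 3 becomes

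$$z_k=\gamma_k(y_k+\phi_kW^{-2}s_k).$$

Since $z_k^Ts_k$ is unchanged, Lemma 3.1 holds in the new variables. In these variables $x^*=0$ and $G(x^*)=I$, and

$$g(x)=x+o(\|x\|),\qquad f(x)=\tfrac12\|x\|^2+o(\|x\|^2)\qquad(x\to0). \tag{3.6}$$

The following lemma is the heart of the proof.

**Lemma 3.3.** *Let Assumptions A, B and C′ hold. Then, in the normalized variables, $\{\Psi(B_k)\}$ is bounded and $\sum D_k<\infty$.*

*Proof.* Since $x_k\to0$ and $f_{k+1}\le f_k$, (3.6) shows that $\|x_k\|$ and $\|x_{k+1}\|$ are at most $2\|g_k\|$ for large $k$. For large $k$, therefore,

$$\|y_k-s_k\|=\left\|\int_0^1\big(G(x_k+ts_k)-I\big)s_k\,dt\right\|\le2L_G\|g_k\|\|s_k\|.$$

We have $g_k\to0$ and $\epsilon_k\to0$, and so $\gamma_k\to1$. Hence Assumption C′ gives

$$\|z_k-s_k\|=\|\gamma_k(y_k-s_k)+(\gamma_k-1)s_k+\gamma_k\phi_kW^{-2}s_k\|=O(\|g_k\|+\epsilon_k)\,\|s_k\|.$$

In particular, $z_k^Ts_k\ge\frac12\|s_k\|^2$ for large $k$. By the upper bound in (3.2), there are $K>0$ and $k_0$ such that

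$$E_k\le K\|g_k\|^2+K\epsilon_k^2\quad\text{and}\quad K\|g_k\|^2\le\tfrac12\qquad(k\ge k_0).$$

Because $1\le e^{-D_k}+D_k$ and $D_k\ge0$, we have

$$K\|g_k\|^2\le K\|g_k\|^2e^{-D_k}+\tfrac12D_k\qquad(k\ge k_0).$$

Substitution into (3.3) yields

$$\Psi(B_{k+1})+\tfrac12D_k\le\Psi(B_k)+K\big(\|g_k\|^2e^{-D_k}+\epsilon_k^2\big)\qquad(k\ge k_0). \tag{3.7}$$

The last term is summable by (3.4) and Assumption C′. Summing (3.7) and using $\Psi\ge n$ proves both assertions. □

We now obtain the main theorem, which contains [11, Theorem 3.8].

**Theorem 3.4.** *Let Assumptions A, B and C′ hold for the msBFGS method. Then $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded, and*

$$\lim_{k\to\infty}\frac{\|(B_k-G(x^*))s_k\|}{\|s_k\|}=0. \tag{3.8}$$

*If also $\sigma_1<\frac12$, then $\alpha_k=1$ satisfies the Wolfe conditions for all large $k$, and under rule (U) the sequence $\{x_k\}$ converges Q-superlinearly to $x^*$.*

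*Proof.* None of the assertions is affected by the change of variables, so we use the normalized ones. By Lemma 3.3 and (3.1), the eigenvalues of all $B_k$ lie in one compact subset of $(0,\infty)$. This bounds $B_k$ and $B_k^{-1}$.

Next, $D_k=(a_k-1-\ln a_k)+\ln(a_kb_k)$ is a sum of two nonnegative terms, and it tends to zero. Hence $a_k\to1$ and $b_k\to1$, so that

$$\frac{\|(B_k-I)s_k\|^2}{\|s_k\|^2}=\frac{\|g_k+d_k\|^2}{\|d_k\|^2}=\frac{a_k+b_k-2}{b_k}\to0.$$

This is (3.8). It also shows that $d_k=-g_k+o(\|g_k\|)$, and then (3.6) gives

$$x_k+d_k=o(\|x_k\|). \tag{3.9}$$

By (3.6) and (3.9), both $f(x_k+d_k)$ and $g(x_k+d_k)^Td_k$ are $o(\|x_k\|^2)$, while

$$f_k/\|x_k\|^2\to\tfrac12,\qquad g_k^Td_k/\|x_k\|^2\to-1.$$

After division by $\|x_k\|^2$, conditions (2.1) and (2.2) for $\alpha_k=1$ therefore read

$$o(1)\le\tfrac12-\sigma_1\quad\text{and}\quad o(1)\ge-\sigma_2.$$

If $\sigma_1<\frac12$, both hold for large $k$. Under (U) we then have $x_{k+1}=x_k+d_k$, and (3.9) is the superlinear convergence. □

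**Remark 3.5.** Under Assumptions A, B and C′, the identity $x_{k+1}=(x_k+d_k)+(\alpha_k-1)d_k$ and (3.9) show that the convergence is Q-superlinear if and only if $\alpha_k\to1$. The Wolfe conditions alone do not ensure this. Take $n=1$, $f(x)=x^2/2$, $x_0\neq0$, $B_0=1$, $\gamma_k=1$, $\phi_k=0$ and $\sigma_1<\frac12$. Then $B_k=1$ for all $k$, the step $\alpha_k=1-\sigma_2$ satisfies (2.1) and (2.2), and $x_{k+1}=\sigma_2x_k$. Thus [11, Theorems 3.8 and 4.3] must be read with rule (U), as we have done.

## §4. Practical choices of $\gamma_k$

We now apply the two theorems to the parameters proposed in [11]. The shift is

$$\phi_k=\delta_k\|g_k\|,\qquad0<\underline\delta\le\delta_k\le\bar\delta. \tag{4.1}$$

Under Assumption A it lies in $[0,C]$ with $C=\bar\delta\sup_\Omega\|g\|$. Put

$$\gamma_k^{(1)}=\frac{\hat y_k^Ts_k}{\|\hat y_k\|^2},\qquad\gamma_k^{(2)}=\frac{\|s_k\|^2}{\hat y_k^Ts_k},\qquad\gamma_k'=\left(\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}-l\right)\gamma_k^{(1)}.$$

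For constants $t\in[0,1]$ and $l,\underline m,\bar M,\xi>0$, the three scaling factors are as follows.

(i) $\gamma_k=(1-t)\gamma_k^{(1)}+t\gamma_k^{(2)}$.

(ii) $\gamma_k=\gamma_k'$ if this value satisfies (3.5) with $m=\underline m$ and $M=\bar M$, and $\gamma_k=1$ otherwise.

(iii) $\gamma_k$ is as in (i) if $\|g_k\|_\infty>\xi$, and $\gamma_k=1$ otherwise.

The next theorem collects [11, Theorems 4.1–4.3].

**Theorem 4.1.** *Let Assumption A hold, let $\phi_k$ be given by (4.1), and let $\gamma_k$ be given by (i), (ii) or (iii). Then $\liminf_{k\to\infty}\|g_k\|=0$. In case (iii), if moreover Assumption B holds, $\sigma_1<\frac12$ and rule (U) is used, then $\{x_k\}$ converges Q-superlinearly to $x^*$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and put $\lambda=\underline\delta\varepsilon$ and $\Lambda=L_g+C$. Then $\hat y_k^Ts_k\ge\lambda\|s_k\|^2$ and $\|\hat y_k\|\le\Lambda\|s_k\|$. With the Cauchy–Schwarz inequality, this gives

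$$\lambda/\Lambda^2\le\gamma_k^{(1)}\le\gamma_k^{(2)}\le1/\lambda.$$

Whenever $\gamma_k'$ is accepted in (ii), (3.5) holds with $\underline m$ and $\bar M$. At every other iteration, $\gamma_k$ lies between $c_1=\min\{1,\lambda/\Lambda^2\}$ and $c_2=\max\{1,1/\lambda\}$, so (3.5) holds with $m=c_1\lambda$ and $M=c_2\Lambda^2/\lambda$. Thus (3.5) holds for all $k$ with uniform constants, and Theorem 3.2 gives a contradiction.

In case (iii), Assumption B gives $g_k\to0$, so $\gamma_k=1$ for all large $k$. Assumption C′ then holds with $\kappa=\bar\delta$ and $\epsilon_k=|\gamma_k-1|$, and Theorem 3.4 applies. □

## §5. Conclusion

We have derived the convergence theorems of Sugasawa and Yabe from the two relations of Lemma 3.1, with the unit step rule made explicit. The proof does not count good iterations, does not establish a linear rate or the summability of $\|x_k-x^*\|$, and does not invoke the Dennis–Moré theorem. The choice $\gamma_k=1$, $\phi_k=0$ satisfies Assumption C′, so the same argument proves the classical superlinear convergence theorem for the standard BFGS method under Assumptions A and B, $\sigma_1<\frac12$ and rule (U). The argument is asymptotic and does not give the explicit rates of [6, 10].

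## References

[1] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895 (2026).

[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis* **26** (1989), 727–739.

[3] W.Y. Cheng and D.H. Li, Spectral scaling BFGS method, *Journal of Optimization Theory and Applications* **146** (2010), 305–319.

[4] J.E. Dennis, Jr. and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation* **28** (1974), 549–560.

[5] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009 (2026).

[6] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, *Advances in Neural Information Processing Systems* **37** (2024), 16810–16851.

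[7] D.H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *Journal of Computational and Applied Mathematics* **129** (2001), 15–35.

[8] J. Nocedal and S.J. Wright, *Numerical Optimization, 2nd edn.*, Springer, New York, 2006.

[9] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM-AMS Proceedings **9**, American Mathematical Society, Providence, 1976, 53–72.

[10] A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051 (2024).

[11] K. Sugasawa and H. Yabe, A modified scaling BFGS method for nonconvex minimization, *SUT Journal of Mathematics* **49** (2013), 47–78.
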